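# A Two-Thirds Law for Particle-Based Bayesian Design with Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The PASOA procedure of Iollo et al. (2024) selects each experiment from $M=N(L+1)$ posterior particles, where $L$ is the number of contrastive samples. Its designs are consistent as $N\to\infty$. We determine what a finite number of particles can achieve when an experiment is a scalar linear measurement, with Gaussian noise, of a parameter in $\mathbb R^m$. Among all rules that see the posterior only through $M$ independent exact draws, $4\le M\le m$, the fraction of the optimal expected information gain that can be guaranteed on every compact design set is of order $(M/m)^{2/3}$. This holds over log-concave posteriors, where attainability uses the recent proofs of the KLS conjecture, and over Gaussian posteriors when $M\ge\log m$. The rule attaining the rate is explicit but takes time exponential in $M$. PASOA falls short of this rate, even with exact sampling and global optimization. For $32\log m\le N<m/1000$ and any $L$, we give an example with a narrow Gaussian prior in which its fraction is $O(N/m)$, and the slowdown persists over every horizon.

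## 1. Introduction

An experimental design $\xi$ specifies how the next observation on an unknown parameter $\theta\in\mathbb R^m$ will be collected. In Bayesian optimal experimental design (BOED), it is usually chosen in a set $\mathcal E$ to maximize the expected information gain (EIG) under the current posterior. Particle methods replace that posterior by a finite sample. PASOA (Iollo et al., 2024) maintains the sample by tempered sequential Monte Carlo, splits it into $L+1$ blocks of size $N$, and maximizes a contrastive bound on the EIG under the product of the blocks. Its authors prove that the resulting designs converge to the maximizer of the exact bound as $N\to\infty$. They also suggest that better Markov kernels could carry the method to higher dimensions.

We ask how far such improvements can go. We grant a perfect sampler and unlimited computation, and we measure a design rule by its *efficiency*, the expected fraction of the optimal EIG that it obtains. We work throughout with scalar linear measurements in Gaussian noise, and with rules whose only access to the posterior is the sample.

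For $4\le M\le m$, the best efficiency in the worst case over design sets and log-concave posteriors is of order $(M/m)^{2/3}$, with no logarithmic factor. The obstruction is a sparse random design set, on which the error in learning a good direction multiplies the error in realizing it. The matching rule projects signed sums of particles on the symmetric convex hull of $\mathcal E$. It needs only a Poincaré inequality, which log-concave posteriors satisfy by the recently proved Kannan–Lovász–Simonovits (KLS) conjecture.

We then locate PASOA on this scale. For Gaussian posteriors of vanishing variance and $32\log m\le N<m/1000$, its worst-case efficiency is of order $N/m$, whatever $L$ is. One reason is that only one block generates simulated observations. The other is that the maximizer overfits the particles. In our example, later experiments never make up the loss.

## 2. Related work

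The contrastive bound is due to Foster et al. (2020), and product-form estimators are studied by Kuntz et al. (2022). The $L_2$ bound of Iollo et al. (2024) concerns a fixed design, and their consistency result has no rate. Optimizing a sample approximation is common in BOED (Huan & Marzouk, 2014) and in ensemble forecasting, where samples are much smaller than the dimension (Bishop et al., 2001). Kirsch (2026) reports empirical gains from reusing all posterior draws instead of splitting them by role. With exact posteriors, greedy design is asymptotically D-optimal in regular models (Paninski, 2005; Kujala, 2015). Proposition 3 shows that a fixed number of particles can be far from this at every horizon. Its mechanism is a form of the optimizer's curse (Smith & Winkler, 2006).

The closest mathematical problem is constrained principal component analysis. Existing work mainly bounds the error in estimating a structured eigenvector or subspace (Vu & Lei, 2013; Yi & Neykov, 2020; Cai et al., 2021). We study a multiplicative guarantee in a regime where such estimation is impossible. For Gaussian posteriors, covariance concentration (Koltchinskii & Lounici, 2017) yields an efficiency of order $M/m$. The spiked covariance threshold (Baik et al., 2005; Paul, 2007) corresponds to a ceiling of order $(M/m)^{1/2}$ on the unit ball. We know of no sharper bounds for general design sets, and we show that neither exponent is the right one.

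Several of our tools are borrowed. The impossibility proof uses random coding and a strong converse in the style of Arimoto (1973). The rule uses D-optimal designs (Kiefer & Wolfowitz, 1960) and a small-ball selection step in the style of Mendelson (2015). Projection on a symmetric convex hull is a known denoising device (Nikolov et al., 2013). We also use the transport inequality of Liu (2020), and a contraction argument that we learned from Klartag & Ordentlich (2025).

## 3. Design from particles

Below, $c$ and $C$ are positive universal constants that may change from line to line, $\asymp$ is equality up to such constants, and $|\cdot|$ is the Euclidean norm.

**Expected information gain.** The design set $\mathcal E\subset\mathbb R^m$ is compact and contains a nonzero vector. An experiment at $\xi\in\mathcal E$ returns
$$Y=\xi^\top\theta+U,\qquad U\sim\mathcal N(0,1).$$
The current posterior has a density $p$ with covariance $\Sigma$. The EIG $I_p(\xi)$ is the mutual information between $\theta\sim p$ and $Y$. Write $v(x)=x^\top\Sigma x$, let $\xi^*$ maximize $v$ on $\mathcal E$, and put $v^*=v(\xi^*)$. Then
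$$I_p(\xi)\le\tfrac12\log(1+v(\xi)),\tag{1}$$
with equality when $p$ is Gaussian.

**Particle rules.** A particle rule maps independent draws $\theta^1,\dots,\theta^M\sim p$ to a design $\hat\xi\in\mathcal E$. It may be randomized and may depend on $\mathcal E$, but it has no other access to $p$. Its efficiency, and the best efficiency that can be guaranteed over a class $\mathcal C$ of posteriors, are
$$\operatorname{Eff}(\hat\xi,p)=\frac{\mathbb E\,I_p(\hat\xi)}{\sup_{\xi\in\mathcal E}I_p(\xi)},\qquad e(\mathcal C)=\inf_{\mathcal E}\ \sup_{\hat\xi}\ \inf_{p\in\mathcal C}\operatorname{Eff}(\hat\xi,p).$$
We write $e_J(\mathcal C)$ when $\mathcal E$ is restricted to have at most $J$ points.

**Classes of posteriors.** Let $\mathcal G$ and $\mathcal L$ be the Gaussian and the log-concave densities on $\mathbb R^m$. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the densities satisfying
$$\operatorname{Var}_p f\le\kappa\,\mathbb E_p[\nabla f^\top\Sigma\,\nabla f]\tag{2}$$
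for all locally Lipschitz $f\in L_2(p)$. The Gaussian Poincaré inequality gives $\mathcal G\subset\mathcal P_1$. After an affine change of variables, the KLS conjecture states that $\mathcal L\subset\mathcal P_{\kappa_0}$ for a universal $\kappa_0$. It is proved in recent preprints (Bizeul et al., 2026, Theorem 1.1; Balasubramanian & Kasiviswanathan, 2026). We use it only for attainability over $\mathcal L$.

**The PASOA design step.** Let $L\ge1$ and split the $M=N(L+1)$ particles into blocks $0,\dots,L$. Draw an index $i_\ell$ uniformly in each block $\ell$, independently. With exact, equally weighted particles, PASOA maximizes
$$\hat I(\xi)=\mathbb E_{i,U}\left[\log\frac{p(Y\mid\theta^{i_0},\xi)}{\frac1{L+1}\sum_{\ell=0}^Lp(Y\mid\theta^{i_\ell},\xi)}\right],\qquad Y=\xi^\top\theta^{i_0}+U.\tag{3}$$
We take its output to be any measurable global maximizer. We also consider a *symmetrized* version, in which the blocks are randomly permuted inside the expectation. Let $B$ be the number of particles that can generate $Y$. Thus $B=N$ for PASOA and $B=M$ for the symmetrized version.

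For a narrow particle cloud, (3) is nearly proportional to the quadratic form
$$Q(\xi)=\mathbb E_i\Big[\Big\{\xi^\top\Big(\theta^{i_0}-\frac1L\sum_{\ell=1}^L\theta^{i_\ell}\Big)\Big\}^2\Big],\tag{4}$$
as Lemma 3 in the Appendix makes precise.

## 4. Design by projected signed sums

We first normalize the problem. Replacing $\theta$ by its projection on the span of $\mathcal E$ preserves (2) and can only reduce $m$, so we assume that $\mathcal E$ spans $\mathbb R^m$.

By Kiefer & Wolfowitz (1960), there is a distribution $\rho$ on $\mathcal E$ such that $F=\mathbb E_\rho[\xi\xi^\top]$ is invertible and $\xi^\top F^{-1}\xi\le m$ on $\mathcal E$. Replace $\xi$ by $(mF)^{-1/2}\xi$ and $\theta$ by $(mF)^{1/2}\theta$. The model and (2) are unchanged, and now
$$|\xi|\le1\ \text{ on }\mathcal E,\qquad \mathbb E_\rho\,v(\xi)=\tau,\quad\text{where }\tau=\operatorname{tr}\Sigma/m.\tag{5}$$

Let $\mathcal H$ be the convex hull of $\mathcal E\cup(-\mathcal E)$, and let $\Pi$ be the Euclidean projection on $\mathcal H$. Given $\kappa$ and $M\ge4$, set
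$$q=\frac1{20\kappa},\qquad n=\max\Big\{1,\min\Big\{m,\Big\lfloor\frac M{1004\kappa}\Big\rfloor\Big\}\Big\},\qquad\gamma=\Big(\frac nm\Big)^{1/3}.$$
Put $n'=\lceil25n/q\rceil$ if $n\ge2$, and $n'=0$ if $n=1$. Then $2(1+n+n')\le M$.

> **Algorithm 1: Projected signed sums**
>
> 1. With probability $1/2$, return a draw from $\rho$. Otherwise continue.
> 2. From disjoint pairs of particles, form differences $(\theta^i-\theta^j)/\sqrt2$. Call them $Z_0,Z_1,\dots,Z_n,Z'_1,\dots,Z'_{n'}$.
> 3. Set $\eta=|Z_0|/\sqrt\gamma$. For each $\epsilon\in\{-1,1\}^n$, compute the candidate
> $$x_\epsilon=\Pi\Big(\frac1{\eta\sqrt n}\sum_{i=1}^n\epsilon_iZ_i\Big).$$
> 4. Score each candidate $x$ by the $\lceil qn'/2\rceil$-th largest of the values $(x^\top Z_i')^2$. Let $\hat x$ have the highest score. If $n=1$, the two candidates are opposite; take either.
> 5. Write $\hat x$ as a convex combination of points $\pm\xi$ with $\xi\in\mathcal E$, using a fixed measurable choice. Return one of these $\xi$, drawn according to its coefficient.

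One sign pattern aligns all the $\xi^{*\top}Z_i$. This amplifies the useful direction by $\sqrt n$ without enlarging the fluctuations of the sum. The projection turns that sum into a mixture of designs in a stable way, and step 4 finds a candidate nearly as good. Step 1 covers the case where no design stands out.

## 5. Worst-case properties

All proofs are in the Appendix.

**A limit for every particle rule.**

**Proposition 1 (Impossibility).** *Let $m,M\ge1$ and $J\ge2$. There are a set $\mathcal E$ of at most $J$ unit vectors and densities $p_1,\dots,p_J\in\mathcal L$ such that every particle rule satisfies*
$$\frac1J\sum_{j=1}^J\operatorname{Eff}(\hat\xi,p_j)\le C\left\{\frac M{\log J}+\Big(\frac{\log J}m\Big)^2\right\}.$$
*If $M\ge\log m$, the $p_j$ can be taken Gaussian. For $J=\lceil\exp(M^{1/3}m^{2/3})\rceil$, the bound is $C(M/m)^{2/3}$.*

The exponent arises as follows. The posterior has a variance spike of relative size $\lambda$ along one of $e^{8M\lambda}$ random designs. These are too many for the right one to be identified. The particles reveal a direction whose squared overlap with the spike is $O(M\lambda/m)$. The designs are also so sparse that their squared overlaps with this direction are all $O(M\lambda/m)$. The two overlaps multiply, which bounds the efficiency by order $1/\lambda+(M\lambda/m)^2$. The two terms balance at $\lambda=(m/M)^{2/3}$.

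**The limit is attained.** No design set is worse than this random one.

**Proposition 2 (Guarantee).** *Let $M\ge4$ and $\kappa\ge1$. For every design set $\mathcal E$ and every $p\in\mathcal P_\kappa$, Algorithm 1 satisfies*
$$\operatorname{Eff}(\hat\xi,p)\ge c\,\kappa^{-6}\min\{1,M/m\}^{2/3}.$$

There is no condition on the signal-to-noise ratio or on the conditioning of $\Sigma$.

**Corollary 1 (Two-thirds law).** *Let $m\ge1$ and $M\ge4$.*

*(a) Over log-concave posteriors, $e(\mathcal L)\asymp\min\{1,M/m\}^{2/3}$.*

*(b) If $M\ge\log m$, the same holds for $e(\mathcal G)$, and for every $J\ge2$,*
$$e_J(\mathcal G)\asymp\min\left\{1,\ \frac M{\log J}+\Big(\frac Mm\Big)^{2/3}\right\}.$$

Our likelihood is log-concave in $\theta$. With a log-concave prior, the guarantee in (a) therefore applies at every step of a sequential experiment, relative to the best design for that step.

**The efficiency of PASOA.** Consider $K$ successive experiments. At each step, PASOA receives $M$ fresh exact draws from the current posterior and maximizes (3). Let $\mathcal I_K$ be its total EIG, the expected drop in entropy from the prior to the final posterior. Let $\mathcal I_K^{\rm ex}$ be the total EIG of greedy design with the exact EIG.

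**Proposition 3 (Persistent loss).** *Consider PASOA ($B=N$) or its symmetrized version ($B=M$), with any $L\ge1$. Assume*

- *(A1) $32\log m\le B<m/1000$.*
- *(A2) $\mathcal E=\{\xi:|\xi|\le1\}\cup\{Re_1,\dots,Re_m\}$, where the $e_i$ are the coordinate vectors and $R^2=m/(1000B)$.*
- *(A3) The prior is $\mathcal N(0,\sigma^2\mathrm{Id})$ with $0<\sigma\le c\,(RMm)^{-3}$.*

*Then for every $K\ge1$,*
$$\mathcal I_K\le\frac m2\log\Big(1+\frac{3\sigma^2K}m\Big),\qquad\mathcal I_K^{\rm ex}\ge\frac m2\log\Big(1+\frac{R^2\sigma^2K}{2m}\Big).$$
*In particular, the efficiency of the first step is at most $6000B/m$. Moreover, $K$ experiments yield no more information than $\lceil6000KB/m\rceil$ exact greedy experiments.*

The prior does not depend on $K$, so the result covers horizons over which the posterior contracts by an arbitrary amount. The order $B/m$ cannot be lowered in the limit of small variance.

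**Proposition 4 (Matching guarantee for PASOA).** *Let $p=\mathcal N(\mu,\sigma^2\Sigma_0)$, and let $\mathcal E$ have $J\le\infty$ points. A maximizer of $Q$ has efficiency at least*
$$\frac{c\,B}{B+\min\{m,\log J\}}.$$
*For a maximizer of (3), the same bound holds for the lower limit of the efficiency as $\sigma\to0$.*

*Table 1. Worst-case efficiency for Gaussian posteriors, when $N\ge32\log m$ and $M<m/1000$.*

| Rule | Order of efficiency | Regime |
|---|---|---|
| PASOA | $N/m$ | vanishing posterior variance |
| Symmetrized PASOA | $M/m$ | vanishing posterior variance |
| Algorithm 1, and the best possible rule | $(M/m)^{2/3}$ | all covariances |

## 6. Conclusion

For scalar linear measurements with Gaussian noise and log-concave posteriors, $4\le M\le m$ exact particles secure a fraction of order $(M/m)^{2/3}$ of the optimal information gain in the worst case. A better Markov kernel cannot close the gap between PASOA and this rate, since the gap is present with exact draws. In the regime of Table 1, letting every block generate observations gains a factor of order $L+1$. The remaining factor $(m/M)^{1/3}$ requires a different selection rule.

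These results concern dimensions larger than the sample size, and the constants are not optimized. They do not bear on the low-dimensional benchmarks of Iollo et al. (2024). Proposition 1 does not cover design rules that also evaluate the posterior density. Algorithm 1 computes $2^n$ projections, and we do not know whether polynomially many suffice. The exponent for vector-valued observations is also open.

## Appendix A. Proofs

### A.1 The limit for every particle rule

**Proof of Proposition 1.** Put $d=\log J$ and $\lambda=d/(8M)$. Efficiency is at most one, so the claim is trivial if $\lambda<1$ or $d>m$. We therefore assume $8M\le d\le m$. This gives $m\ge8$ and $1\le\lambda\le m/8$.

*Construction.* Let $\mathcal E=\{u_1,\dots,u_J\}$ consist of unit vectors. Let $p_j$ be the law of
$$\sigma\,(g+\sqrt\lambda\,z\,u_j),\qquad\sigma^2=1/(1+\lambda),$$
where $g\sim\mathcal N(0,\mathrm{Id})$ and $z$ is an independent scalar. In the log-concave case, $z$ is uniform on $[-\sqrt3,\sqrt3]$. In the Gaussian case, it is standard normal. Each $p_j$ is a linear image of a log-concave law, hence log-concave.

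The entropy power of $z$ is at least $12/(2\pi e)>0.7$. The entropy power inequality and (1) give
$$I_{p_j}(u_j)\ge\tfrac12\log1.7>\tfrac14,\qquad I_{p_j}(u_i)\le\tfrac12\{1/\lambda+(u_i^\top u_j)^2\}.$$
If the true index $j^*$ is uniform, the average efficiency is therefore at most
$$2/\lambda+2\,\mathbb E(\hat\xi^\top u_{j^*})^2.\tag{6}$$

*Reduction to one vector.* Reveal to the rule the values $\mathbf z=(z_1,\dots,z_M)$ used in the particles. Put $s=\sqrt\lambda\,|\mathbf z|$ and
$$S=\frac1{\sigma|\mathbf z|}\sum_{i=1}^Mz_i\theta^i.$$
Given $\mathbf z$ and $j^*$, we have $S\sim\mathcal N(su_{j^*},\mathrm{Id})$. Given $\mathbf z$ and the particles, the probability that $j^*=j$ is
$$w_j=\frac{\Lambda_j}{\sum_i\Lambda_i},\qquad\Lambda_j=\exp(s\,u_j^\top S-s^2/2).$$
Hence every rule satisfies $\mathbb E(\hat\xi^\top u_{j^*})^2\le\mathbb E\,\Gamma$, where
$$\Gamma=\max_i\sum_jw_j(u_i^\top u_j)^2.$$
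The variable $\Gamma$ does not depend on the rule. It suffices to bound its expectation when the $u_j$ are independent and uniform on the sphere, since some fixed choice then satisfies the same bound.

*The overlaps multiply.* Decompose
$$u_j=t_j\,S/|S|+(1-t_j^2)^{1/2}\,\omega_j,$$
with $\omega_j$ a unit vector orthogonal to $S$. Given $\mathbf z$, the law of $(S,u_1,\dots,u_J)$ has density $J^{-1}\sum_j\Lambda_j$ with respect to the product of the standard Gaussian and the uniform laws. This density depends only on $S$ and the $t_j$. So, given $(\mathbf z,S,t_1,\dots,t_J)$, the weights $w_j$ are fixed and the $\omega_j$ are independent and uniform on the unit sphere of $S^\perp$.

Let $P$ be the orthogonal projection on $S^\perp$. Since $(u_i^\top u_j)^2\le2t_i^2t_j^2+2(\omega_i^\top\omega_j)^2$,
$$\Gamma\le2\max_jt_j^4+\frac2{m-1}+2\,\Big\|\sum_jw_j\Big(\omega_j\omega_j^\top-\frac P{m-1}\Big)\Big\|_F.$$
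The matrices in parentheses are conditionally independent and centered, with Frobenius norm at most one. The conditional second moment of the last norm is thus at most $\sum_jw_j^2\le\max_jw_j$. Using $m-1\ge\lambda$, we get
$$\mathbb E\,\Gamma\le2\,\mathbb E\max_jt_j^4+2/\lambda+2\,\mathbb E(\max_jw_j)^{1/2}.\tag{7}$$

*The index is not identified.* Let $\mathbb E_0$ integrate over $S\sim\mathcal N(0,\mathrm{Id})$. Since $\mathbb E_0\Lambda_j^2=e^{s^2}$,
$$\mathbb E[\max_jw_j\mid\mathbf z,u_1,\dots,u_J]=\frac1J\,\mathbb E_0\max_j\Lambda_j\le\frac1J\Big(\sum_j\mathbb E_0\Lambda_j^2\Big)^{1/2}=e^{(s^2-d)/2}.$$
By Jensen's inequality, the last expectation in (7) is at most $\mathbb E\min\{1,e^{(s^2-d)/4}\}$.

In the uniform case, $s^2\le3d/8$, so this is at most $e^{-5d/32}\le e^{-\lambda}\le1/\lambda$.

In the Gaussian case, we use $\min\{1,x\}\le x^{1/\lambda}$ and $M\ge\log m$ to bound it by
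$$e^{-2M}\,\mathbb E\,e^{|\mathbf z|^2/4}=2^{M/2}e^{-2M}\le e^{-M}\le1/m\le1/\lambda.$$

*No design is close to $S$.* For $j\ne j^*$, the vector $u_j$ is independent of $S$. The spherical cap bound gives $\mathbb P(t_j^2>x)\le2e^{-mx/2}$. A union bound and integration yield $\mathbb E\max_{j\ne j^*}t_j^4\le C(d/m)^2$.

For the true index, $t_{j^*}^2\le(s+g_1)^2/\chi^2_{m-1}$, where $s$, $g_1\sim\mathcal N(0,1)$ and the chi-square variable are independent. As $\mathbb Es^4\le3\lambda^2M^2$,
$$\mathbb E\,t_{j^*}^4\le\frac{\mathbb E(s+g_1)^4}{(m-3)(m-5)}\le C(d/m)^2.$$

Substituting in (7) and then (6) gives the bound $C\{1/\lambda+(d/m)^2\}$. $\square$

### A.2 The guarantee for Algorithm 1

We first collect three consequences of (2). Write $|x|_*^2=x^\top\Sigma^{-1}x$, so that $x^\top y\le\sqrt{v(x)}\,|y|_*$.

**Lemma 1 (Consequences of the Poincaré inequality).** *Let $p\in\mathcal P_\kappa$, let $\theta,\theta'\sim p$ be independent, and put $Z=(\theta-\theta')/\sqrt2$. Let $x\ne0$.*

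*(i) We have $\mathbb E|x^\top Z|\ge\sqrt{v(x)/(5\kappa)}$. Each of the events $\{(x^\top Z)^2\ge v(x)/2\}$ and $\{|Z|^2\ge m\tau/2\}$ has probability at least $q$.*

*(ii) Let $Z^+=\operatorname{sign}(x^\top Z)\,Z$. There is a coupling $(Z^+,Z^-)$, with $Z^-$ distributed as $-Z^+$, such that $\mathbb E|Z^+-Z^-|_*^2\le8\kappa$.*

*(iii) Every rule satisfies $\operatorname{Eff}(\hat\xi,p)\ge\mathbb E\,v(\hat\xi)/(\kappa v^*)$.*

**Proof.** The law $\nu$ of $Z$ is symmetric, has a density, and has covariance $\Sigma$. It satisfies (2) by tensorization.

(i) Apply (2) to truncations of $(x^\top Z)^2$. This gives $\mathbb E(x^\top Z)^4\le(1+4\kappa)v(x)^2\le5\kappa v(x)^2$. Minkowski's inequality over the coordinates then gives $\mathbb E|Z|^4\le5\kappa(m\tau)^2$. The first claim follows from Hölder's inequality, and the other two from the Paley–Zygmund inequality.

(ii) Theorem 1.1 of Liu (2020) states that a Poincaré inequality with constant $\kappa$ implies
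$$W_2^2(f\nu,\nu)\le2\kappa\operatorname{Var}_\nu f$$
for every probability measure $f\nu$. We use it in the metric $|\cdot|_*$. It is stated for measures $\nu$ with a positive $C^1$ density. To remove that restriction, convolve both measures with $\mathcal N(0,\varepsilon\Sigma)$ and let $\varepsilon\to0$. The convolution adds at most $\varepsilon$ to the Poincaré constant and does not increase the chi-square divergence.

The law of $Z^+$ is $f\nu$ with $f(z)=2\cdot\mathbf 1\{x^\top z>0\}$, and $\operatorname{Var}_\nu f=1$. So the laws of $Z^+$ and $-Z^+$ are both within $W_2$ distance $\sqrt{2\kappa}$ of $\nu$. The triangle inequality gives the claim.

(iii) Fix $\xi$, and put $T=\xi^\top\theta$ and $v=v(\xi)$. For $s\in(0,1]$, let
$$Y_s=\sqrt s\,T+U,\qquad\phi(Y_s)=\mathbb E[T\mid Y_s],\qquad\bar\phi(t)=\mathbb E\,\phi(\sqrt s\,t+U).$$
Differentiating the Gaussian density gives $\bar\phi'(t)=\sqrt s\,\mathbb E[U\phi(\sqrt s\,t+U)]$. Hence $\bar\phi'(t)^2\le s\operatorname{Var}(\phi(Y_s)\mid T=t)$. By (2) and the law of total variance,
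$$\operatorname{Var}\bar\phi(T)\le\kappa vs\,\{\operatorname{Var}\phi(Y_s)-\operatorname{Var}\bar\phi(T)\}.$$
Also,
$$\operatorname{Var}\phi(Y_s)=\operatorname{Cov}(T,\bar\phi(T))\le\{v\operatorname{Var}\bar\phi(T)\}^{1/2}.$$
Together these give $\operatorname{Var}\phi(Y_s)\le v\cdot\kappa vs/(1+\kappa vs)$. Therefore
$$\operatorname{mmse}(s)=v-\operatorname{Var}\phi(Y_s)\ge\frac v{1+\kappa vs}.$$
The identity $I_p(\xi)=\frac12\int_0^1\operatorname{mmse}(s)\,ds$ (Guo et al., 2005), the bound $\kappa\ge1$ and concavity now yield
$$I_p(\xi)\ge\frac1{2\kappa}\log(1+\kappa v)\ge\frac v{\kappa v^*}\cdot\frac12\log(1+v^*).$$
The claim follows from (1). $\square$

The next lemma is the main step. It shows that if a random vector has a large mean along some design, then its projection on $\mathcal H$ has a large value of $v$.

**Lemma 2 (Projection inequality).** *Let $S$ be a square-integrable random vector with mean $h$. Let $S'$ be distributed as $-S$, with $\mathbb E|S-S'|_*^2\le W^2$. For $\eta>0$, put $X=\Pi(S/\eta)$ and $a=(\mathbb E\,v(X))^{1/2}$. Under (5), every $\xi\in\mathcal E$ satisfies*
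$$\xi^\top h\le\sqrt{\frac{\eta aW}2}+\frac{aW}2+\frac{\mathbb E|S-h|^2}{4\eta}.$$

**Proof.** The projection satisfies
$$(x-X)^\top(S-\eta X)\le0\quad\text{for all }x\in\mathcal H.\tag{8}$$
Take $x=\xi$ and use $X^\top(S-h)-\eta|X|^2\le|S-h|^2/(4\eta)$. This gives
$$\xi^\top S\le\eta\,\xi^\top X+X^\top h+\frac{|S-h|^2}{4\eta}.$$
Since $h=\frac12\mathbb E(S-S')$, we have $|h|_*\le W/2$. Taking expectations and using $|\xi|\le1$,
$$\xi^\top h\le\eta\,|\mathbb EX|+\frac{aW}2+\frac{\mathbb E|S-h|^2}{4\eta}.$$

It remains to bound $|\mathbb EX|$. Let $X'=\Pi(S'/\eta)$. It is distributed as $-X$, because $\mathcal H$ is symmetric. Adding (8) at $x=X'$ to the corresponding inequality for $S'$ gives
$$\eta|X-X'|^2\le(X-X')^\top(S-S').$$
By the Jensen and Cauchy–Schwarz inequalities,
$$4\eta|\mathbb EX|^2\le\eta\,\mathbb E|X-X'|^2\le\{\mathbb E\,v(X-X')\}^{1/2}\,W\le2aW.$$
Thus $\eta|\mathbb EX|\le\sqrt{\eta aW/2}$. $\square$

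**Proof of Proposition 2.**

*A good candidate exists.* Condition on $Z_0$, which fixes $\eta$, and define $\beta>0$ by $|Z_0|^2=\beta^2m\tau$. Let
$$S=\frac1{\sqrt n}\sum_{i=1}^n\operatorname{sign}(\xi^{*\top}Z_i)\,Z_i.$$
Then $X=\Pi(S/\eta)$ is one of the candidates of step 3. Put $a=\mathbb E[v(X)\mid Z_0]^{1/2}$.

By Lemma 1(i), the mean $h$ of $S$ satisfies $\xi^{*\top}h\ge\sqrt{nv^*/(5\kappa)}$. By independence of the summands, $\mathbb E|S-h|^2\le m\tau$. Couple each summand independently as in Lemma 1(ii). By the triangle inequality, this gives $S'$ with $W=\sqrt{8\kappa n}$.

Since $n=\gamma^3m$,
$$\frac\eta{\sqrt n}=\frac{\beta\sqrt\tau}{\gamma^2},\qquad\frac{m\tau}{\eta\sqrt n}=\frac{\sqrt\tau}{\beta\gamma}.$$
Lemma 2, divided by $\sqrt n$, therefore gives
$$\sqrt{\frac{v^*}{5\kappa}}\le\frac{(a\beta\sqrt{2\kappa\tau})^{1/2}}\gamma+a\sqrt{2\kappa}+\frac{\sqrt\tau}{4\beta\gamma}.$$

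By Lemma 1(i) and Markov's inequality, the event $\{1/2\le\beta^2\le40\kappa\}$ has probability at least $q/2$. On this event, since $\gamma\le1\le\kappa$, the right-hand side is at most
$$\big(80^{1/4}+\sqrt2+\sqrt2/4\big)\frac{\sqrt\kappa}\gamma\max\{a,\sqrt\tau\}\le\frac{5\sqrt\kappa}\gamma\max\{a,\sqrt\tau\}.$$
Consequently,
$$\mathbb E[a^2+\tau]\ge\frac q2\cdot\frac{\gamma^2v^*}{125\kappa^2}.\tag{9}$$

*A good candidate is selected.* Suppose $n\ge2$ and condition on $Z_0,\dots,Z_n$. Fix a candidate $x$. Each $(x^\top Z_i')^2$ is at least $v(x)/2$ with probability at least $q$. It exceeds $4v(x)/q$ with probability at most $q/4$. By the Chernoff bounds, the score of $x$ lies outside $[v(x)/2,\,4v(x)/q]$ with probability at most
$$e^{-qn'/8}+e^{-qn'/12}\le2e^{-25n/12}.$$
Since $2^{n+1}e^{-25n/12}\le1/2$, all scores lie in their intervals with probability at least $1/2$. In that case $v(\hat x)\ge(q/8)\,v(X)$. If $n=1$, then $v(\hat x)=v(X)$. In both cases,
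$$\mathbb E\,v(\hat x)\ge\frac q{16}\,\mathbb E\,a^2.$$

*Conclusion.* The function $v$ is even and convex, so step 5 does not decrease its expectation. By (5) and (9),
$$\mathbb E\,v(\hat\xi)\ge\frac\tau2+\frac q{32}\,\mathbb E\,a^2\ge c\,\kappa^{-4}\gamma^2v^*.$$
Finally, $n\ge\min\{m,M/(2008\kappa)\}$, so $\gamma^2\ge c\,\kappa^{-2/3}\min\{1,M/m\}^{2/3}$. Lemma 1(iii) completes the proof. $\square$

### A.3 The PASOA design step

**Lemma 3 (Local form of the contrastive bound).** *Let $D=\max_{i,j}|\theta^i-\theta^j|$. The following hold for both versions of (3).*

*(i) For all $\xi$, $\ \big|2(1+1/L)^2\hat I(\xi)-Q(\xi)\big|\le C|\xi|^3D^3$.*

*(ii) Suppose the particles are independent draws from a Gaussian with covariance $\Sigma$. Then $Q(\xi)=\sum_j\alpha_j(\xi^\top G_j)^2$, where the $G_j\sim\mathcal N(0,\Sigma)$ are independent and the deterministic weights satisfy*
$$0\le\alpha_j\le4/B,\qquad1\le\sum_j\alpha_j\le2,\qquad\sum_j\alpha_j^2\ge1/B.$$
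*Moreover, for $\xi\ne0$,*
$$\mathbb E\exp\Big\{\frac{B\,Q(\xi)}{16\,v(\xi)}\Big\}\le e^{B/4}.\tag{10}$$

**Proof.** (i) Fix the indices. Put $\delta_\ell=\xi^\top(\theta^{i_\ell}-\theta^{i_0})$, $\Delta=\max_\ell|\delta_\ell|$ and $x_\ell=\delta_\ell U-\delta_\ell^2/2$. Let $\langle\cdot\rangle$ denote the average over $\ell=0,\dots,L$. The integrand in (3) is $-\log\langle e^x\rangle$.

The third derivative of $t\mapsto\log\langle e^{tx}\rangle$ is a third central moment of the $x_\ell$ under tilted weights. Hence, with a universal constant,
$$\log\langle e^x\rangle=\langle x\rangle+\tfrac12\big(\langle x^2\rangle-\langle x\rangle^2\big)+O(\max_\ell|x_\ell|^3).$$
For $\Delta\le1$, integrating over $U$ gives
$$-\mathbb E_U\log\langle e^x\rangle=\tfrac12\langle\delta\rangle^2+O(\Delta^3).$$
This also holds for $\Delta>1$, because the left-hand side is a Kullback–Leibler divergence lying in $[0,\Delta^2/2]$. Finally, $\mathbb E_i\langle\delta\rangle^2=(1+1/L)^{-2}Q(\xi)$ and $\Delta\le|\xi|D$.

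(ii) Let $b\in\mathbb R^M$ have entry $1$ at $i_0$, entries $-1/L$ at $i_1,\dots,i_L$, and zeros elsewhere. Put $A=\mathbb E_i[bb^\top]$. Then $Q(\xi)=t^\top At$ with $t_j=\xi^\top\theta^j$. Since $A$ annihilates constant vectors, we may center the particles. Diagonalizing $A$ gives the representation, with $\alpha_j$ its eigenvalues.

We have $\operatorname{tr}A=1+1/L$. Each $i_\ell$ is uniform on a set of $B$ indices, so for every $t\in\mathbb R^M$,
$$t^\top At\le2\,\mathbb E\,t_{i_0}^2+\frac2L\sum_{\ell=1}^L\mathbb E\,t_{i_\ell}^2\le\frac{4|t|^2}B.$$
Also, $A_{jj}\ge1/B$ for each of the $B$ possible values $j$ of $i_0$, so $\|A\|_F^2\ge1/B$.

The left-hand side of (10) equals $\prod_j(1-B\alpha_j/8)^{-1/2}$. The bound follows from $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. $\square$

**Proof of Proposition 3.** The designs depend only on past data and on auxiliary randomness. So the posterior after $k$ experiments is Gaussian, with precision
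$$V_k=\sigma^{-2}\mathrm{Id}+\sum_{j\le k}\xi_j\xi_j^\top.$$
Fix a step, condition on the past, and write $\Sigma=V_k^{-1}$ and $\tau=\operatorname{tr}\Sigma/m$. We have $\Sigma\preceq\sigma^2\mathrm{Id}$ and $R>1$. For a small enough constant in (A3), we also have $R\sigma\le1$.

*Long designs are overlooked.* Call $Re_i$ *ordinary* if $\Sigma_{ii}<2\tau$. We show that an ordinary design is selected with probability at most $3/m$. Each of the following three events fails with probability at most $1/m$.

1. $Q(e_i)\le5\Sigma_{ii}$ for all $i$. By (10), the failure probability is at most $me^{-B/16}\le1/m$.

2. $\max_{|\xi|\le1}Q(\xi)>12R^2\tau$. The weights below $1/(4B)$ contribute at most $1/(2B)$ to $\sum_j\alpha_j^2$, and every other weight contributes at most $16/B^2$. So at least $B/32$ weights satisfy $\alpha_j\ge1/(4B)$.

   For $s>0$, we have $\mathbb E\,e^{-s|G_j|^2}\le(1+2sm\tau)^{-1/2}$. Markov's inequality with $s=e^3/(2m\tau)$ gives $\mathbb P(|G_j|^2\le e^{-3}m\tau)\le e^{-1}$. Thus, except with probability $e^{-B/32}\le1/m$, some $j$ satisfies
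$$Q(G_j/|G_j|)\ge\alpha_j|G_j|^2\ge\frac{m\tau}{4e^3B}>12R^2\tau.$$

3. The error in Lemma 3(i) is at most $\tau$ on all of $\mathcal E$. Since $\mathbb ED^2\le M^2m\tau$, we have $D\le Mm\sqrt\tau$ except with probability $1/m$. The error is then at most $C(RMm)^3\sigma\tau$, which is at most $\tau$ by (A3).

On these three events, $2(1+1/L)^2\hat I$ is at most $11R^2\tau$ at every ordinary design. It exceeds $11R^2\tau$ somewhere in the unit ball. So no ordinary design is selected.

*The other long designs do not help.* Consider the potential
$$\Psi_k=2\operatorname{tr}V_k-\frac{m^2}{\operatorname{tr}V_k^{-1}}.$$
Then $\Psi_0=m/\sigma^2$, and $\Psi_k\ge\operatorname{tr}V_k$ by the arithmetic–harmonic mean inequality. An experiment at $\xi$ lowers $\operatorname{tr}\Sigma$ by $|\Sigma\xi|^2/(1+v(\xi))$, and $v(\xi)\le R^2\sigma^2\le1$. Hence
$$\Psi_{k+1}-\Psi_k\le2|\xi|^2-\frac{|\Sigma\xi|^2}{2\tau^2}.$$

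This increment is at most $2$ in the unit ball, and at most $2R^2$ for an ordinary design. For any other $Re_i$, we have $|\Sigma\xi|^2\ge R^2\Sigma_{ii}^2\ge4R^2\tau^2$, so the increment is at most $0$. The expected increment is therefore at most $2+6R^2/m\le3$.

It follows that $\mathbb E\operatorname{tr}V_K\le m/\sigma^2+3K$. By concavity of the logarithm,
$$\mathcal I_K=\tfrac12\,\mathbb E\log\det(\sigma^2V_K)\le\frac m2\log\Big(1+\frac{3\sigma^2K}m\Big).$$

*Exact greedy design.* While $\Sigma$ is diagonal, the exact EIG is maximized by a design $Re_i$ with largest $\Sigma_{ii}$. That choice keeps $\Sigma$ diagonal. After $K$ steps, each coordinate has thus been measured $\lfloor K/m\rfloor$ or $\lceil K/m\rceil$ times.

Let $f(t)=\log(1+R^2\sigma^2t)$, and let $\tilde f$ be its linear interpolation between integers. Then $\mathcal I_K^{\rm ex}=\frac m2\tilde f(K/m)$. For $t\ge1$, we have $\tilde f(t)\ge f(\lfloor t\rfloor)\ge f(t/2)$. For $t\le1$, we have $\tilde f(t)=tf(1)\ge tR^2\sigma^2/2\ge f(t/2)$. This proves the second inequality.

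Comparing the two inequalities gives $\mathcal I_K\le\mathcal I^{\rm ex}_{\lceil6K/R^2\rceil}$. At the first step, $\mathcal I_1\le3\sigma^2/2$, while the optimal EIG is at least $R^2\sigma^2/4$. Both final claims follow from $6/R^2=6000B/m$. $\square$

**Proof of Proposition 4.** Let $\Xi=\sup_{\xi\in\mathcal E\setminus\{0\}}Q(\xi)/v(\xi)$. For finite $J$, (10) and Jensen's inequality give
$$\mathbb E\,\Xi\le4+16(\log J)/B.$$
For any $\mathcal E$, take a $1/4$-net of the ellipsoid $\{v=1\}$ in the norm $\sqrt v$, with at most $9^m$ points. The supremum of $Q$ on the ellipsoid is at most twice its maximum on the net. So we also have
$$\mathbb E\,\Xi\le8+32\,m(\log9)/B.$$

A maximizer $\hat\xi$ of $Q$ satisfies $v(\hat\xi)\ge Q(\hat\xi)/\Xi\ge Q(\xi^*)/\Xi$. By the Cauchy–Schwarz inequality,
$$\sqrt{Q(\xi^*)}\ge\frac{\sum_j\alpha_j|\xi^{*\top}G_j|}{(\sum_j\alpha_j)^{1/2}},$$
so $\mathbb E\sqrt{Q(\xi^*)}\ge\sqrt{2v^*/\pi}$. A second application gives
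$$\mathbb E\,\frac{Q(\xi^*)}{v^*\,\Xi}\ge\frac{\big(\mathbb E\sqrt{Q(\xi^*)}\big)^2}{v^*\,\mathbb E\,\Xi}\ge\frac2{\pi\,\mathbb E\,\Xi}.$$
Lemma 1(iii) with $\kappa=1$ proves the first claim.

For the second, write the particles as $\mu+\sigma\tilde\theta^i$, with $\tilde\theta^i\sim\mathcal N(0,\Sigma_0)$ not depending on $\sigma$. Then $\Xi$ and $Q(\xi^*)/v^*$ do not depend on $\sigma$, and $v^*$ is proportional to $\sigma^2$. By Lemma 3(i), for each realization a maximizer of (3) satisfies $Q(\hat\xi)\ge Q(\xi^*)-O(\sigma^3)$. Hence
$$\liminf_{\sigma\to0}\frac{v(\hat\xi)}{v^*}\ge\frac{Q(\xi^*)}{v^*\,\Xi}.$$
Fatou's lemma and Lemma 1(iii) complete the proof. $\square$

### A.4 The two-thirds law

**Proof of Corollary 1.** The statements on $e(\mathcal L)$ and $e(\mathcal G)$ follow from Propositions 1 and 2, using $\mathcal L\subset\mathcal P_{\kappa_0}$ and $\mathcal G\subset\mathcal P_1$ respectively.

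For the upper bound on $e_J(\mathcal G)$, let $d_0=M^{1/3}m^{2/3}$. If $\log J\le d_0$, apply Proposition 1 and note that $(\log J/m)^2\le(M/m)^{2/3}$. Otherwise, apply it with $\lceil e^{d_0}\rceil\le J$ designs.

For the lower bound, consider two rules. Algorithm 1 guarantees $c\min\{1,M/m\}^{2/3}$. By Proposition 4, the maximizer of the symmetrized $Q$ with $N=1$ and $L=M-1$ guarantees $c\min\{1,M/\log J\}$. Using whichever has the larger guarantee gives the result. $\square$
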